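# Escalating Responses in a Partially Observed Model for Intrusion Tolerance Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kreidl's Markov decision model for intrusion tolerance offers three responses to an attack: wait, defend and reset. With a noisy attack detector, should the response escalate in that order as an attack becomes more probable? Let $p_A$, $p_F$ and $p_D$ be the per-stage probabilities that an attack starts, that it completes and that a defense thwarts it. We assume that (i) security failures are observed, (ii) the detector does not depend on the action and (iii) $p_A\le\min\{1/2,1-p_D\}$. If
$$p_D(1+p_A)+\max\{p_A,p_F\}\ge1,$$
then escalation minimizes the average cost for every detector and all costs. If this inequality fails, and a reset repairs a failure with probability above $5/7$, then no bounded number of thresholds suffices: for suitable detectors and costs, the optimal action alternates between waiting and defending arbitrarily often. If preemptive resets are disallowed, however, one threshold is optimal for every detector, no matter how weak the defense.

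## 1 Introduction

An intrusion tolerant system expects some attacks to get through and keeps responses of differing severity ready. Kreidl [1] reduces these to three: waiting, a cheap defense that may thwart an ongoing attack, and an expensive reset that surely ends it. He determines the best response when detectors are perfect. With an imperfect detector, the controller knows only the probability that an attack is under way. The obvious policy is then to *escalate*: wait when this probability is low, defend when it is moderate and reset when it is high.

This paper asks when escalation is optimal. With only waiting and resetting, one threshold is known to suffice [3, 4]. With exact inspection as a third action, at most four regions are needed [5]. These results use the fact that the value of an intervention is affine in the probability of the bad state. A defense leaves the controller unsure whether it worked, so that argument is unavailable.

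Section 2 adds a detector to Kreidl's model. Section 3 proves a dichotomy under the assumptions listed in the abstract. One inequality, free of costs, separates the systems in which escalation is always optimal from those in which the number of thresholds is unbounded. The same section shows that the disorder comes from combining defenses with preemptive resets, since defenses alone need only one threshold. Section 4 discusses related work and Section 5 concludes.

## 2 Main Model

The states are $N$ (normal), $A$ (under attack) and $F$ (security failure). We abbreviate $a=p_A$, $f=p_F$ and $d=p_D$, all in $(0,1)$, and write $\bar x=1-x$. Outside $F$, the controls act as in [1].

- **Wait ($W$).** State $N$ moves to $A$ with probability $a$, and $A$ moves to $F$ with probability $f$. A stage that begins in $A$ costs $c_A$.
- **Defend ($D$).** This costs $c_D$. From $A$, it returns the system to $N$ with probability $d$ at no further cost. Otherwise, and always from $N$, the stage proceeds as under $W$.
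- **Reset ($R$).** This costs $c_R$, and the next state is $N$.

State $F$ is observed and, as in [1], is answered by resets until one succeeds. Each attempt costs $c_R$ and restores $N$ with probability $p_R\in(0,1]$. An unsuccessful attempt costs a further $c_F$. Costs always satisfy $0\le c_A<c_F$ and $0\le c_D<c_R\le c_F$.

In each stage outside $F$, a *detector* emits a report $z$ from a finite set, with probability $q_{z|N}$ or $q_{z|A}$ according to the state. The *belief* $b$ is the posterior probability of $A$. A policy is *optimal* if it minimizes the long-run expected average cost among all history-dependent policies. Throughout, we assume
$$a\le\min\{1/2,\bar d\}.\tag{1}$$

A stationary policy $\mu:[0,1]\to\{W,D,R\}$ *escalates* if it is nondecreasing for the order $W<D<R$. It has *at most $K$ thresholds* if $[0,1]$ splits into at most $K+1$ intervals on which it is constant. Under *reactive recovery*, resets are allowed only in $F$.

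## 3 Analysis: Imperfect Detectors

### 3.1 Characterization of the Optimal Policy

Put $\delta=d(1+a)$. We call the defense *sufficiently effective* if
$$\delta+\max\{a,f\}\ge1.\tag{2}$$

**Theorem 1.** *Assume (1).*

*(a) If (2) holds, an escalating policy is optimal for every detector, every $p_R$ and all costs.*

*(b) If (2) fails and $p_R>5/7$, then for every $K$ there are a detector and costs for which no stationary policy with at most $K$ thresholds is optimal.*

**Theorem 2.** *Assume (1) and reactive recovery. For every detector, every $p_R$ and all costs, it is optimal to wait below some threshold and defend above it.*

We first derive the optimality equation. Extend a function $U$ on $[0,1]$ to the quadrant by $U(n,m)=(n+m)U(m/(n+m))$, and put
$$\Phi_U(n,m)=\sum_zU(nq_{z|N},mq_{z|A}),$$
$$\mathcal WU(n,m)=\Phi_U(\bar an,\;an+\bar fm),\qquad \mathcal DU(n,m)=\Phi_U(\bar an+dm,\;an+\bar d\bar fm).$$
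At $(1-b,b)$, these are the expected values of $U$ at the next belief, with failure counted as zero. Both operators are monotone and preserve convexity. Both are contractions in the supremum norm with weight $n+\omega m$, where $d/(1-\bar d\bar f)<\omega<1$.

The optimality equation is
$$V(b)+\lambda=\min\{kb+\mathcal WV(b),\;c_D+\bar dkb+\mathcal DV(b),\;c_R\},\qquad V(0)=0,\tag{3}$$
where $k=c_A+f(c_R+\bar p_Rc_F-\lambda)/p_R$. The third term is omitted under reactive recovery.

For each $\lambda$, the first equation has a unique bounded solution, which depends continuously on the data. It is concave and Lipschitz, being the infimum of the uniformly bounded affine value functions of individual policies. Its value at $0$ is positive for $\lambda=0$ and negative for large $\lambda$, so (3) has a solution with $\lambda>0$.

By telescoping, the average cost of any policy exceeds $\lambda$ by the long-run mean amount by which its actions miss the minimum in (3). Thus $\lambda$ is the optimal cost and minimizing actions are optimal. Waiting is optimal at $b=0$. Indeed, $D$ merely adds $c_D$ there, and when $R$ is allowed, alternating $W$ and $R$ shows that $\lambda\le c_R/2$.

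Choose the unit of cost so that $\lambda=a$. Define
$$\Gamma(b)=\frac{k-a}{f}-1+b-V(b),$$
the saving relative to waiting until failure. Substitution turns (3) into
$$\Gamma=\max\{Q_W,Q_D,Q_R\},\qquad Q_W=\mathcal W\Gamma,\quad Q_D=\delta b-c+\mathcal D\Gamma,\quad Q_R=b-\theta,\tag{4}$$
where $c=c_D$ and $\theta=c_R-a-\Gamma(0)$. The function $\Gamma$ is convex. It is nonnegative because $\Gamma\ge\mathcal W^j\Gamma\to0$.

### 3.2 Some First Insights

Tangents and derivatives are taken from the right, except at $b=1$. At any point, $\Phi_\Gamma$ is supported by the linear form $\beta_Nn+\beta_Am$, where
$$\beta_N=\sum_zq_{z|N}\ell_z(0),\qquad\beta_A=\sum_zq_{z|A}\ell_z(1)$$
and $\ell_z$ is the tangent to $\Gamma$ at the posterior following $z$. Put $e=\beta_A-\beta_N$. Then $Q_W$ and $Q_D$, each with its own $\beta$, have supporting lines of slopes
$$s_W=\bar ae-f\beta_A,\qquad s_D=\delta+(\bar d-a)e-\bar df\beta_A.\tag{5}$$
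The line for $Q_W$ has value $\bar f\beta_A$ at $b=1$.

**Lemma 1.** *Let $\Gamma$ solve (4), with or without $Q_R$, and let $W$ be optimal at $0$. Then every tangent to $\Gamma$ is nonnegative at $b=1$ and has slope at most $1$. Moreover, $\beta_A\ge0$ and $e\le1$.*

*Proof.* Among all tangents, the one at $0$ has the least value at $1$, say $g$. The line for $Q_W$ at $0$ supports $\Gamma$, so $g\ge\bar f\beta_A\ge\bar fg$. Hence $g\ge0$, and always $\beta_A\ge0$.

Let $s$ be the largest slope of $\Gamma$. Every tangent has $\ell(1)\le\Gamma(1)$ and $\ell(0)\ge\Gamma(1)-s$, so $e\le s$. Applying (5) at points of differentiability gives
$$s\le\max\{\bar as,\;\delta+(\bar d-a)s,\;1\}.$$
Since $\delta+\bar d-a=1-a\bar d<1$, this forces $s\le1$. ∎

Thus $\Gamma-Q_R$ is nonincreasing, and the beliefs at which $R$ is optimal, if any, form an interval ending at $1$. Only the order of $W$ and $D$ is in question. The difficulty is that a defense buys little when a reset is about to follow.

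Let $\Delta=\bar a\bar d\bar f-ad$. If $\Delta\le0$, then $\bar d\bar f\le d$ by (1), and so
$$\delta+\Delta=1-\bar df-a\bar d\bar f\ge1-\bar df-da\ge1-\max\{a,f\}.\tag{6}$$
In particular, $\Delta\le0$ implies (2).

When $\Delta>0$, we work with the odds $m=b/(1-b)$ and with $G(m)=\Gamma(1,m)$. Suppose all report probabilities are positive. Let $L=q_{z|A}/q_{z|N}$ and $\Phi(u)=\mathbb E_NG(Lu)$, so that $\Phi'(u)=\mathbb E_AG'(Lu)$. Then
$$\mathcal WG(m)=\bar a\,\Phi(w(m)),\qquad\mathcal DG(m)=(\bar a+dm)\,\Phi(y(m)),\tag{7}$$
where
$$w(m)=\frac{a+\bar fm}{\bar a},\qquad y(m)=\frac{a+\bar d\bar fm}{\bar a+dm}.$$
The function $y$ increases strictly from $a/\bar a$ to $\bar d\bar f/d$. The ratio $w/y$ increases from $1$, while $w(m)/m$ and $y(m)/m$ decrease.

### 3.3 The Special Case of Sufficiently Effective Defense

We prove Theorem 1(a) by separating slopes. Put $h=\Gamma(0)\ge0$ and
$$s^*=1-\max\{a,f\}-fh.$$
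At $b=0$, both $Q_W$ and $Q_D$ use the same form $\beta^0$. It satisfies $h=\bar a\beta^0_N+a\beta^0_A$ and $\beta_N^0\le h$. Hence $\beta^0_A=h+\bar ae^0$ with $0\le e^0\le1$.

*Every slope of $Q_D$ is at least $s^*$.* By convexity it suffices to check the supporting line at $0$, for which
$$s_D=\delta+\Delta e^0-\bar dfh.$$
This is at least $s^*$, by (2) if $\Delta\ge0$ and by (6) otherwise.

*If $W$ is optimal at $b<1$, then $s_W\le s^*$ there.* The posteriors after waiting at $b$ are at least those after waiting at $0$. Therefore $\beta_A\ge\beta_A^0\ge h$, and (5) gives $s_W\le\bar a-fh$. Lemma 1 also gives $\Gamma(b)\ge h(1-b)$ and $\Gamma(1)-\Gamma(b)\le1-b$. Since $\beta_A\le\Gamma(1)$,
$$(1-b)s_W=\bar f\beta_A-\Gamma(b)\le\bar f\,[\Gamma(1)-\Gamma(b)]-f\Gamma(b)\le(1-b)(\bar f-fh).$$
The two bounds together give $s_W\le s^*$.

Now let $W$ be optimal at $b<1$, and take $b'<b$. For $u\in\{D,R\}$,
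$$Q_W(b')\ge Q_W(b)-s^*(b-b')\ge Q_u(b)-s^*(b-b')\ge Q_u(b').$$
So $W$ is optimal on an initial interval, beyond which $D$ or $R$ is optimal. As the reset region is a final interval, Theorem 1(a) follows. ∎

The same proof works without $Q_R$. By (6), it proves Theorem 2 when $\Delta\le0$.

### 3.4 The Special Case of Reactive Recovery

We now prove Theorem 2 for $\Delta>0$. With $\eta=\delta-c$, the equation is
$$G=\max\{\mathcal WG,\;\eta m-c+\mathcal DG\}.\tag{8}$$
If $\eta\le0$, then $G=0$ and waiting is always optimal. The threshold property survives limits, so we may assume that $\eta$, $c$ and all report probabilities are positive.

We treat $\eta$ and $c$ as independent parameters. Fix $\eta$ and a threshold $t>0$ on the odds. We construct a price $c(t)$ that makes $t$ optimal, and afterwards show that every price has an optimal threshold.

Let $L_1,L_2,\ldots$ be independent, with the law of $L$ under $A$. Define
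$$X^m_0=m,\qquad X^m_{j+1}=L_{j+1}w(X^m_j),\qquad\sigma(m)=\min\{j\ge1:X_j^m\ge m\}.$$
In expectations, an infinite stopping time contributes zero.

**Lemma 2.** *Let $m>0$, and let $\chi\ge0$ be bounded and nondecreasing with $\mathbb E[\bar f^{\sigma(m)}\chi(X^m_{\sigma(m)})]\le\chi(m)$. Suppose that*
$$Y_{j+1}=L_{j+1}(\varepsilon a+\bar fY_j)/\bar a,\qquad 0<\varepsilon\le1,\quad 0\le Y_0\le m,$$
*and let $\sigma'=\min\{j\ge1:Y_j\ge m\}$. Then $\mathbb E[\bar f^{\sigma'}\chi(Y_{\sigma'})]\le\chi(m)$.*

*Proof.* Let $M$ be the supremum of the last expectation over $Y_0\le m$. Since $Y_j\le X_j^m$, we have $\sigma'\ge\sigma(m)$. At time $\sigma(m)$, either $Y$ stops and collects at most $\chi(X^m_{\sigma(m)})$, or it lies below $m$ and its continuation is worth at most $M$. Both amounts are at most $\chi(X^m_{\sigma(m)})+(M-\chi(m))^+$. Hence $M\le\chi(m)+\bar f(M-\chi(m))^+$, which gives $M\le\chi(m)$. ∎

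Put $\sigma=\sigma(t)$ and $\Lambda=X^t_\sigma/t\ge1$. Let $\mathcal C$ be the cone of nonnegative, nondecreasing, convex, Lipschitz functions $U$ on $[0,\infty)$ such that
$$\mathbb E[\bar f^\sigma U'(\Lambda m)]\le U'(m)\quad\text{for all }m>0.\tag{9}$$
Write $\|U\|=\max\{U(0),\sup U'\}$. For $U\in\mathcal C$ and $x\ge t$, apply Lemma 2 at level $t$ with $Y=tX^x/x$ and $\chi(v)=U'(xv/t)$. This gives
$$\mathbb E[\bar f^{\sigma(x)}U'(X^x_{\sigma(x)})]\le U'(x).\tag{10}$$

**Lemma 3.** *If $U\in\mathcal C$, then $\mathcal DU\in\mathcal C$ and $\sup(\mathcal DU)'\le(1-\bar df)\|U\|$.*

*Proof.* Averaging (9) shows that $\Phi(u)=\mathbb E_NU(Lu)$ belongs to $\mathcal C$. The function $\mathcal DU$ is nonnegative and convex. With $y=y(m)$,
$$(\mathcal DU)'(m)=d\,\Phi(y)+(\bar d\bar f-dy)\Phi'(y).$$
This lies between $0$ and $(d+\bar d\bar f)\|U\|=(1-\bar df)\|U\|$.

The point $y_1=y(\Lambda m)$ lies in $[y,\Lambda y]$, and $\Phi(y_1)\le\Phi(y)+(y_1-y)\Phi'(y_1)$. Therefore
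$$(\mathcal DU)'(\Lambda m)\le d\,\Phi(y)+(\bar d\bar f-dy)\Phi'(\Lambda y).$$
Multiplying by $\bar f^\sigma$ and taking expectations proves (9). ∎

**Lemma 4.** *There is an additive map $\mathcal S:\mathcal C\to\mathcal C$ with $\|\mathcal Sg\|\le\sup g'$ such that $U=\mathcal Sg$ satisfies (i) $U=\mathcal WU$ on $[0,t]$, (ii) $U-g$ is constant on $[t,\infty)$ and (iii) $U\ge\mathcal WU$ on $[t,\infty)$.*

*Proof.* For $x\ge t$, let $T_x=\min\{j\ge0:X_j^m\ge x\}$ and
$$\varphi_x(m)=\mathbb E[\bar f^{T_x}g'(X^m_{T_x})].$$
Let $U_x$ be the primitive of $\varphi_x$ with $U_x(0)=\mathcal WU_x(0)$. By (7), this condition fixes $U_x(0)$ in $[0,\sup g']$. Below $x$ we have $(\mathcal WU_x)'(m)=\bar f\,\mathbb E\varphi_x(X_1^m)=\varphi_x(m)$, and above $x$ we have $\varphi_x=g'$. So $U_x$ satisfies (i) and (ii) with $x$ in place of $t$. Define $\mathcal Sg=U_t$.

We check that $U_t\in\mathcal C$. Lemma 2, at level $t$ with $\chi=g'$ and $\varepsilon=1$, gives $\varphi_t\le g'(t)$ on $[0,t)$. Couple two starting points and stop when the upper chain reaches $[t,\infty)$. At that time $\varphi_t$ is no larger at the lower chain than at the upper one. Hence $\varphi_t$ is nondecreasing. It is right-continuous by dominated convergence.

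For $m\ge t$, inequality (9) is inherited from $g$. For $m<t$, we have $\sigma(m)\le T_t$, so
$$\varphi_t(m)=\mathbb E[\bar f^{\sigma(m)}\varphi_t(X^m_{\sigma(m)})].$$
Lemma 2 with $\chi=\varphi_t$ and $Y=mX^t/t$ now gives (9).

For (iii), fix $x>t$. Start the chain at $m\ge t$ and observe it whenever it equals or exceeds its running maximum. By (10), $\bar f^jg'(X^m_j)$ is a nonnegative supermartingale along these times, which include $T_x$ when it is finite. Thus $\varphi_x\le\varphi_t$ on $[t,\infty)$, and then everywhere by the Markov property at $T_t$.

Consequently $Z=U_t-U_x$ is nondecreasing and is constant on $[x,\infty)$. Also $Z(0)=\mathcal WZ(0)\ge\bar aZ(0)$, so $Z\ge0$. It follows that $\mathcal WZ(x)\le Z(x)$. Adding $\mathcal WU_x(x)=U_x(x)$ proves (iii). ∎

By Lemmas 3 and 4, the series
$$G=\sum_{j\ge0}(\mathcal S\mathcal D)^j\mathcal S(\eta m)$$
converges in $\mathcal C$. Its sum satisfies $\|G\|\le\eta/(\bar df)$ and $G=\mathcal S(\eta m+\mathcal DG)$. For some constant $c(t)$, therefore,
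$$G=\mathcal WG\ \text{ on }[0,t],\qquad G=\eta m-c(t)+\mathcal DG\ge\mathcal WG\ \text{ on }[t,\infty).\tag{11}$$

**Lemma 5.** *We have $c(t)\ge0$, and $G$ solves (8) with $c=c(t)$.*

*Proof.* Write $c=c(t)$. Let $U^\flat(m)=U(m)-mU'(m)$ denote the intercept of a tangent, which is nonincreasing when $U$ is convex. Put $\nu=\bar a\Phi^\flat+a\Phi'$. This is $\bar a$ times the value at $a/\bar a$ of the tangent to $\Phi$, so $\nu$ is nonincreasing on $[a/\bar a,\infty)$.

From (7), $(\mathcal WG)^\flat=\nu\circ w$ and $(\mathcal DG)^\flat=\nu\circ y$. Hence
$$G^\flat(m)=\begin{cases}\nu(w(m)),&m<t,\\ \nu(y(m))-c,&m\ge t.\end{cases}$$
Since $y$ is bounded, so are $G^\flat$ and $\nu$. For $m$ just below $t$ we have $w(m)\ge y(t)$, and $G^\flat(m)\ge G^\flat(t)$ then gives $c\ge0$.

Let $r=w(t)/y(t)$ and
$$M=\sup\{\nu(v)-\nu(u):0<v\le u\le rv\}.$$
For such a pair, monotonicity of $\Phi'$ gives
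$$\nu(v)-\nu(u)\le\bar a\,\mathbb E_N[G^\flat(Lv)-G^\flat(Lu)].$$
If $Lv$ and $Lu$ are on the same side of $t$, the bracket is at most $M$, because $w$ and $y$ do not enlarge ratios. If $Lv<t\le Lu$, then $y(Lu)\le w(Lu)/r\le w(Lv)$, and the bracket is at most $c$. Thus $M\le\bar a\max\{M,c\}$, so $M\le c$.

Let $H=\eta m-c+\mathcal DG-\mathcal WG$. For $m\le t$ we have $y(m)\le w(m)\le ry(m)$, so
$$H-mH'=\nu(y(m))-\nu(w(m))-c\le0.$$
Therefore $H(m)/m$ is nondecreasing on $(0,t]$. Since $H(t)=0$, we get $H\le0$ on $[0,t]$. Together with (11), this proves (8). ∎

To finish, let $C(t)$ be the set of prices at which $W$ is optimal on $[0,t]$ and $D$ is optimal on $[t,\infty)$. It contains $c(t)$ and has a closed graph. It is an interval, since a convex combination of two solutions with the same threshold is again a solution.

Fix $c>0$. By (11), $c(t)=\eta t+\mathcal DG(t)-\mathcal WG(t)$. Because $\mathcal DG(0)=\mathcal WG(0)$ and the slopes are bounded uniformly in $t$, we have $c(t)=O(t)$. So $c(t)\le c$ for small $t$.

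Also $c(t)\ge c$ for some $t$. Otherwise, letting $t\to\infty$ along a subsequence would give a price $c'$ at which waiting is always optimal. That forces $G=0$, although $\eta m-c'>0$ for large $m$.

By connectedness, the closures of $\{t:c(t)\le c\}$ and $\{t:c(t)\ge c\}$ meet at some $t>0$. There $C(t)$ contains a price at most $c$ and a price at least $c$, so $c\in C(t)$. This proves Theorem 2. ∎

### 3.5 The General Case

We restore preemptive resets and prove Theorem 1(b). Suppose (2) fails, so that $\Delta>0$. We first make $Q_D$ touch $Q_W$ from below at a belief outside the reset region. A small ripple in the detector then turns this contact into many crossings.

**Step 1: an uninformative detector.** Let $\Gamma_\theta$ solve the equation without defenses, $\Gamma=\max\{\mathcal W\Gamma,b-\theta\}$. Put
$$B_\theta(b)=\delta b+\mathcal D\Gamma_\theta(b)-\Gamma_\theta(b),$$
the price at which a single defense at $b$ breaks even. Take a detector with only one report, and let $b^*=\min\{1,a/f\}$. We claim that, for $\theta$ slightly below $b^*$,
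$$\text{every maximizer }b\text{ of }B_\theta\text{ satisfies }b>0\text{ and }\Gamma_\theta(b)>b-\theta.\tag{12}$$

Waiting strictly raises the belief on $[0,b^*)$, and it preserves both $[0,b^*]$ and $[b^*,1]$. Defending sends $[0,b^*]$ into $(0,b^*)$.

At $\theta=b^*$ the solution is $(b-b^*)^+$. This is clear if $b^*=1$, and otherwise follows from $\mathcal W(b-b^*)=\bar f(b-b^*)$. Thus $B_{b^*}(b)=\delta b$ on $[0,b^*]$. If $b^*<1$, then $B_{b^*}$ is convex on $[b^*,1]$, and
$$B_{b^*}(1)-B_{b^*}(b^*)=\max\{(\delta-1)(1-b^*),\;(ad-\bar df)(1-b^*)-db^*\}<0.$$
So $b^*$ is the unique maximizer. As $\theta\uparrow b^*$, all maximizers of $B_\theta$ tend to $b^*$, and
$$\max B_\theta\to\delta b^*,\qquad\Gamma_\theta(0)\to0.\tag{13}$$
By convexity, the slopes of $\Gamma_\theta$ tend to zero locally uniformly on $(0,b^*)$. Hence the slopes of $\mathcal D\Gamma_\theta$ tend to zero on a fixed neighborhood of $b^*$.

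Put $v=a+f(1-\theta)$, so that $\mathcal W(b-\theta)=b-\theta+a-vb$. The point $b_R=a/v$ tends to $b^*$ from below. Waiting preserves $[b_R,1]$, so $\Gamma_\theta=b-\theta$ there, whereas $\Gamma_\theta>b-\theta$ on $[0,b_R)$.

Just to the left of $b_R$, one wait leads into $[b_R,1]$, so $\Gamma_\theta$ has slope $1-v$. Since (2) fails,
$$1-v\to1-\max\{a,f\}>\delta.$$
Within the fixed neighborhood, $B_\theta$ therefore decreases strictly from some point to the left of $b_R$ onward. This proves (12). Fix such a $\theta>0$.

**Step 2: a smooth contact.** Temporarily allow $L$ to have, under $N$, a continuous density $\rho$ with mean one and compact support in $(0,\infty)$. Equations (4) and (7) and Lemma 1 carry over with integrals in place of sums. Take a sequence of such densities, the $j$th positive on $[1/j,j]$, with $\mathbb E_N|L-1|\to0$. By continuity, (12) holds for large $j$.

Set $c=\max B_\theta$. This is positive because $B_\theta(0)=0$ and $0$ is not a maximizer. With this price, $\Gamma_\theta$ solves the full equation (4).

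Pass to odds. Let $m_0$ correspond to a maximizer of $B_\theta$, and let $[m_R,\infty)$ be the reset region, so that $0<m_0<m_R$. As $j$ grows, $m_R$ converges to its value in Step 1. We may therefore fix $j$ so large that
$$\rho(L_0)>0,\qquad\text{where }L_0=m_R/y(m_0).$$

We need two facts. First, $G'$ jumps at $m_R$ by some $J>0$, since in belief coordinates $s_W\le\bar a$ while $Q_R$ has slope $1$. Second,
$$\Phi''(u)=u^{-3}\int m^2\rho(m/u)\,dG'(m)$$
is continuous. So $H(m)=(Q_D-Q_W)(1,m)$ is $C^2$. It has a local maximum of zero at $m_0$, whence $H(m_0)=H'(m_0)=0$ and $H''(m_0)\le0$.

**Step 3: a ripple.** Let $\psi$ be a compactly supported $C^2$ function with $\psi''\ge-\rho(L_0)/2$. For small $\varepsilon>0$,
$$\rho_\varepsilon(L)=\rho(L)+\psi''\!\left(\frac{L-L_0}{\varepsilon}\right)$$
is again a density with mean one. Keep $c$ and $\theta$ fixed, and let $G_\varepsilon$, $\Phi_\varepsilon$ and $H_\varepsilon$ belong to the new solution of (4). Then
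$$\Phi_\varepsilon(u)-\Phi(u)=S_\varepsilon(u)+\int(G_\varepsilon-G)(Lu)\,\rho_\varepsilon(L)\,dL,\tag{14}$$
where two integrations by parts give
$$S_\varepsilon(u)=\varepsilon^2u\int\psi\!\left(\frac{m/u-L_0}{\varepsilon}\right)dG'(m).$$

We show that the integral in (14) is $o(\varepsilon^2)$. Since $|S_\varepsilon(u)|=O(\varepsilon^2u)$, contraction gives $|G_\varepsilon-G|(m)=O(\varepsilon^2(1+m))$. Along any sequence $\varepsilon\to0$, put
$$Z=\limsup\,\varepsilon^{-2}|G_\varepsilon-G|.$$
We have $S_\varepsilon(u)=o(\varepsilon^2)$ unless $L_0u$ is one of the countably many jump points of $G'$. The reverse Fatou lemma, applied in (14), therefore gives $Z\le\max\{\mathcal WZ,\mathcal DZ\}$ almost everywhere.

Because $\rho$ is a density, these operators also contract the weighted essential supremum norm. Hence $Z=0$ almost everywhere. Substituting $m=Lu$ and using dominated convergence, we find that the integral in (14) is $o(\varepsilon^2)$, locally uniformly in $u>0$.

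Now take $m=m_0+\varepsilon x$. Since $L_0w(m_0)>m_R$ and $G$ is affine beyond $m_R$, we have $S_\varepsilon(w(m))=0$ for small $\varepsilon$. In $S_\varepsilon(y(m))$, only the jump at $m_R$ contributes at order $\varepsilon^2$. Consequently,
$$\varepsilon^{-2}H_\varepsilon(m_0+\varepsilon x)\longrightarrow\tfrac12H''(m_0)x^2+C_0\,\psi(-\kappa x),\tag{15}$$
where $C_0=(\bar a+dm_0)y(m_0)J>0$ and $\kappa=m_Ry'(m_0)/y(m_0)^2>0$.

On $[0,K+2]$, choose
$$\psi(\xi)=-\frac{H''(m_0)}{2C_0\kappa^2}\,\xi^2+\frac{\rho(L_0)}{4\pi^2}\sin\pi\xi.$$
Here $\psi''\ge-\rho(L_0)/4$. Extend $\psi$ with the same bound so that it is affine on both tails, and multiply it by a smooth cutoff of large width $P$. This changes $\psi''$ by $O(1/P)$, so the result is admissible.

For $\xi=-\kappa x\in[0,K+2]$, the limit in (15) is a positive multiple of $\sin\pi\xi$. For small $\varepsilon$, there are thus $K+2$ increasing beliefs at which the unique maximizing action alternates between $W$ and $D$. At belief $0$ the unique maximizing action is $W$, since $c,\theta>0$.

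**Step 4: a finite detector and costs.** These finitely many strict preferences survive small changes of the detector. Group the values of $L$ into finitely many short intervals. Then add $K+2$ very rare reports, with likelihood ratios chosen so that, after one wait at belief $0$, they lead exactly to the $K+2$ beliefs. Let $\Gamma$ solve (4) for this finite detector.

Put $c_D=c$ and $c_R=\Gamma(0)+\theta+a$. Reversing the substitution of Section 3.1, we see that $\lambda=a$ and $V=\Gamma(0)+b-\Gamma$ solve (3), provided that
$$c_A+f\,\frac{\bar p_R}{p_R}\,(c_R-a+c_F)=a+f(1-\theta).\tag{16}$$
By (13), we can have $c_D$ and $c_R$ as close as we like to $\delta b^*$ and $b^*+a$, so $c_D<c_R$.

If $p_R=1$, then (16) fixes $c_A$, and we take $c_F$ large. If $5/7<p_R<1$, take $c_A=0$. Then $c_F$ is close to
$$\frac{p_R}{\bar p_R}\cdot\frac{\max\{a,f\}}{f}-b^*>\frac32\ge b^*+a,$$
so $c_F>c_R$. In both cases the costs are admissible.

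Under every policy, belief $0$ recurs with positive frequency. An optimal stationary policy must therefore wait there. It then visits each of the $K+2$ beliefs with positive frequency, and must take the unique optimal action at each. This requires more than $K$ thresholds, which proves Theorem 1(b). ∎

## 4 Extensions and Related Work

### 4.1 Threshold Policies

Kreidl formulates the version of this model with binary reports in [1, Section 4.1] and studies it by simulation in [2]. Threshold results for perfect repair go back to Girshick and Rubin [3]. Hammar and Stadler [4] prove one for intrusion recovery with two actions, and Avrachenkov, Piunovskiy and Zhang [12] treat restart problems.

Ross's four-region structure [5] is the closest precedent we know for Theorem 1(b), since it also allows waiting between two interventions. There the affine values of inspection and replacement bound the number of regions. Theorem 1(b) shows that no such bound survives when the intermediate action is an imperfect repair.

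Sufficient conditions for monotone policies appear in [6–9]. Condition (2) is free of both costs and detector. Under (1) and $p_R>5/7$, it is also necessary for such a guarantee.

For actions that do not reveal the state, Meshram, Manjunath and Gopalan [10] compare slopes to prove threshold optimality when transition probabilities differ little between states. Their passive action yields no signal. Dance and Silander [11] prove threshold optimality for the deterministic variance dynamics of a Kalman filter. In Theorem 2, arbitrary noisy reports arrive under both actions, and the hidden state may be arbitrarily persistent.

Two ideas in Section 3.4 come from earlier work. The use of record times to verify a one-sided stopping rule follows [13, 14], and attaching a price to each threshold is the idea behind Whittle's index [15]. The additional ingredients are the cone (9), which is preserved by an unobserved imperfect repair, and the intercept bound of Lemma 5.

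### 4.2 Open Extensions

Our proofs do not cover hidden failures or detectors that depend on the action. The constant $5/7$ serves only to make the constructed costs admissible and has not been optimized. The detectors in Theorem 1(b) have many reports, and we do not know whether binary reports suffice. Finally, the loss from using few thresholds is shown to be positive, but we give no estimate of its size.

## 5 Conclusion

With observed failures and under assumption (1), escalation is optimal for every detector whenever $p_D(1+p_A)+\max\{p_A,p_F\}\ge1$. Below that boundary, and for $p_R>5/7$, no fixed number of thresholds describes the optimal policy for all detectors and costs. Models with short stages, in which all three probabilities are small, fall on this side. Under reactive recovery, one threshold remains optimal on both sides of the boundary.
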